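\documentclass[aps,pra,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ph}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Capacity Theorem for Neural Networks with Noisy Neuron Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many unreliable neurons does it take to do the work of one reliable, real-valued neuron?
We answer this question, in the limit of high precision, for neurons that fail with probability $p$ and whose outputs carry Gaussian noise of standard deviation $\sigma$.
We assume exact synapses, unrestricted fan-in, mean-square activity at most one, and linear readout.
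For all $\sigma>0$ and $p<1$, every feedforward network of $N$ neurons with real weights and bounded Lipschitz activations can be evaluated to $b$ bits per neuron, with failure probability $\epsilon$, by $N[b/C+O(\log(Nb/\epsilon))]$ noisy neurons with sawtooth activations, where
$C=\frac12\log_2\frac{1-p+\sigma^2}{p(1-p)+\sigma^2}$.
As $b\to\infty$ and $\epsilon\to0$, no choice of code or activation improves the constant $C$, even for one layer of ReLUs.
This capacity equals the Shannon capacity of the neuron when $p=0$ and is strictly smaller otherwise.
In the same noise model, expected energy $O(b)$ per ideal neuron suffices for any $N$ and $\epsilon$.
In particular, a Boolean circuit of $N$ gates can be made arbitrarily reliable at expected energy $O(N)$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A noisy channel has a capacity: a fixed number of channel uses per bit suffices for reliable communication, and no smaller number does.
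Von Neumann hoped for a comparable theory of computation~\cite{vonneumann}.
His method simulates a circuit of $N$ gates with $O(N\log N)$ faulty gates~\cite{pippenger}, and the logarithm cannot in general be removed for gates of bounded fan-in reading uncoded inputs~\cite{gacsgal}.
Elias asked whether a noisy computing element has a capacity, and found that for gates such as \textsc{and} the codes he considered do no better than repetition~\cite{elias58}.
Winograd and Cowan recovered the channel capacity by letting each component evaluate an arbitrarily complicated function of many signals at no extra noise~\cite{winograd}.

A neuron is a more limited component, since it applies one scalar function to one weighted sum.
Zlokapa, Tan, Martyn, Fiete, Tegmark and Chuang~\cite{zlokapa} asked whether noisy neurons can run every neural network to any desired accuracy.
They treated Boolean formulas with polylogarithmic overhead, using a logical neuron built from the grid code of the entorhinal cortex~\cite{sreenivasan}.
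For real-valued computation this logical neuron is expensive.
It requires integer weights and spends one decoding neuron on each of the $2^b$ values of a $b$-bit signal.
Their estimate of the number of moduli also grows exponentially with the fan-in and with $2^b$.
The standard alternatives have their own costs.
Averaging takes of order $4^b$ neurons, while digitizing the network and applying Boolean fault-tolerance~\cite{vonneumann,pippenger,spielman} pays for arithmetic at every synapse.

Here we determine the optimal cost.
A neuron with intended activity $x$ emits
\begin{equation}
\label{eq:channel}
y=Bx+\xi,\qquad \Pr[B=0]=p,\quad \Pr[B=1]=q:=1-p,\quad \xi\sim\mathcal N(0,\sigma^2),
\end{equation}
and all of its targets receive the same $y$.
Weighted sums are exact, and fan-in is unrestricted.
This combines the neuron failures of Sec.~II\,B of Ref.~\cite{zlokapa} with the analog noise of its Sec.~III.
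The Boolean theorem of that work also allows bounded fan-in and independent failures of individual synapses, which we do not treat.

Since one noisy neuron cannot hold many bits, results are delivered by linear readouts.
Since large signals would drown out $\xi$, we charge for \emph{energy}, the expected sum of $x^2$ over all neurons.
A network has \emph{unit power} if, on every input, its energy is at most its number of neurons.
The ideal networks to be simulated are feedforward, with arbitrary real weights and $1$-Lipschitz activations valued in $[-1,1]$.
To \emph{evaluate} one to $b$ bits is to compute each of its neurons, from the values actually received, with error at most $2^{-b}$.
Throughout, $\sigma>0$ and $0\le p<1$ are fixed, $b\ge1$ is an integer, $0<\epsilon\le1/2$, and
\begin{equation}
\label{eq:C}
C:=\frac12\log_2\frac{q+\sigma^2}{pq+\sigma^2}>0 .
\end{equation}
Our main result is the following.

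\begin{quote}
\textbf{Neural Capacity Theorem.}
Assume the noise of Eq.~\eqref{eq:channel}, exact synapses, unrestricted fan-in, unit power and linear readout.

(i) Every ideal network of $N$ neurons can be evaluated to $b$ bits, with failure probability at most $\epsilon$, by
\[
N\left[\,b/C+O\big(\log(Nb/\epsilon)\big)\right]
\]
noisy neurons with sawtooth activations.
If $p=0$, the second term improves to $O(\log(b+\log_2(N/\epsilon)))$.

(ii) For every $\gamma>0$ there are $b_0$ and $\epsilon_0>0$, independent of $N$, with the following property.
Evaluating the layer $(\relu(u_1),\dots,\relu(u_N))$ on $[-1,1]^N$ to $b\ge b_0$ bits, with failure probability at most $\epsilon_0$, takes at least $Nb/(C+\gamma)$ noisy neurons, whatever their activations.
\end{quote}

The worst-case cost is therefore $(1+o(1))Nb/C$ whenever $\epsilon\to0$ and $b/\log(N/\epsilon)\to\infty$.
It does not depend on the fan-in or the weights, and there is no noise threshold.
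When $p=0$, $C$ is Shannon's capacity, so computing a nonlinear function of a number costs no more than transmitting the number.
At $\sigma=p=1/2$, one bit of precision costs about $3.4$ neurons.

The logarithmic term in (i) pays for reliability.
Our second result shows that reliability can be supplied by neurons that are almost always silent.

\begin{quote}
\textbf{Constant-Energy Fault-Tolerance.}
Assume the noise of Eq.~\eqref{eq:channel}, exact synapses, unrestricted fan-in and linear readout.
Every ideal network of $N$ neurons can be evaluated to $b$ bits, with failure probability at most $\epsilon$, by $O(N(b+\log(N/\epsilon)))$ noisy neurons with piecewise linear activations and total energy $O(Nb)$.
In particular, every circuit of $N$ \textsc{nand} gates can be computed with failure probability at most $\epsilon$ at energy $O(N)$, uniformly in $\epsilon$.
\end{quote}

Both results constrain activity only on average.
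A hard cap still permits polylogarithmic overhead, but a single logical neuron can then no longer work at positive rate.

\begin{quote}
\textbf{Saturating Neurons.}
Assume the same model, with all activities confined to $[-1,1]$.
For $b\ge4$ and $\epsilon\le1/8$, evaluating one ReLU on $[-1,1]$ to $b$ bits with failure probability at most $\epsilon$ takes $\Theta(b\log(b/\epsilon))$ neurons.
The upper bound uses only clipped linear activations.
\end{quote}

Our starting point is that a neuron can read the noisy outputs of its predecessors, so a network contains its own noiseless feedback links.
This lets us draw on feedback coding.
Repeatedly transmitting the receiver's current error is the scheme of Elias~\cite{elias56} and of Schalkwijk and Kailath~\cite{sk}.
It was combined with modular arithmetic, for a different purpose, in Ref.~\cite{benyishai}.
Spending energy only after rare errors is also known from communication~\cite{kramer,gallager,ppv}, and neurons that cancel the error of a linear readout appear in predictive coding~\cite{boerlin}.
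The expression~\eqref{eq:C} is known as the limit for mean-square stabilization over a fading channel with linear encoder and decoder~\cite{xiao,xu}; see also Ref.~\cite{ranade}.

Two further ingredients are needed.
First, a feedback encoder for an activation $f$ must form $f(u)-V$, where $u$ is the input and $V$ is the current readout.
This is a function of two weighted sums, and a neuron sees only one.
We remove this obstacle, at no cost in rate, by using grid phases to place $u$ on a fine lattice.
Second, the converse must cover arbitrary nonlinear networks that encode many values jointly and may err by any amount with probability $\epsilon$.
Mean-square bounds do not apply to such networks.

Recent work on noisy networks addresses other questions or fault models.
Ref.~\cite{chatterjee} bounds energy when the budget of each gate is fixed in advance, and Ref.~\cite{norton} protects threshold networks by replication.
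Ref.~\cite{mccourt} conjectures that trained language models retain a finite fraction of their capacity when weights are dropped at random.
Our results do not settle that conjecture.

The paper is organized as follows.
Section~\ref{sec:saturating} fixes the model and illustrates noise cancellation with saturating neurons.
Section~\ref{sec:capacity} builds a logical neuron that operates at rate $C$.
Section~\ref{sec:networks} assembles networks from it, discusses the converse, and establishes the energy bound.
Section~\ref{sec:conclusion} reviews the assumptions, and the appendices contain the longer proofs.

\section{Fault-tolerance with saturating neurons}
\label{sec:saturating}

We first state the model precisely (Sec.~\ref{sec:model}) and then give the simplest logical neuron based on noise cancellation (Sec.~\ref{sec:clip}).

\subsection{Noisy and ideal networks}
\label{sec:model}

A \emph{noisy network} has noiseless real inputs and neurons $t=1,\dots,K$.
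A \emph{readout} is a fixed affine function of the inputs and the outputs $y_t$.
Neuron $t$ obtains its activity $x_t$ by applying a Borel function $\R\to\R$ to a readout involving only the inputs and $y_1,\dots,y_{t-1}$.
It emits $y_t=B_tx_t+\xi_t$, with all $B_t$ and $\xi_t$ independent.
The energy is $\sum_t\E x_t^2$.
An affine combination of readouts is again a readout, so forming one uses no neurons.

An \emph{ideal network} computes $v_i=f_i(\ell_i+\sum_{j<i}w_{ij}v_j)$ for $i=1,\dots,N$.
Here $\ell_i$ is affine in the inputs, and $f_i:\R\to[-1,1]$ is $1$-Lipschitz.
Any network with Lipschitz activations and bounded inputs takes this form after rescaling and clipping.
A noisy network evaluates it to $b$ bits with failure probability $\epsilon$ if it has readouts $V_1,\dots,V_N$ such that, for every input, with probability at least $1-\epsilon$,
\begin{equation}
\label{eq:evaluate}
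\Big|V_i-f_i\Big(\ell_i+\sum_{j<i}w_{ij}V_j\Big)\Big|\le2^{-b}\qquad\text{for all }i .
\end{equation}
This is the usual guarantee of fixed-point arithmetic.
By induction it gives $|V_i-v_i|\le\Lambda_i2^{-b}$, where $\Lambda_i=1+\sum_{j<i}|w_{ij}|\Lambda_j$.
End-to-end accuracy $\delta$ thus follows from $b\ge\log_2(\max_i\Lambda_i/\delta)$.

The letter $c$ denotes positive constants that may change from line to line.
They depend only on $\sigma$ and $p$, as do the constants in asymptotic notation.
We write $\|X\|_s=(\E|X|^s)^{1/s}$.

\subsection{A logical ReLU from noise cancellation}
\label{sec:clip}

Let $\clip(z)=\max(-1,\min(1,z))$.
A \emph{bundle} consists of $m$ neurons that apply $\clip$ to the same readout.
The sum of their outputs divided by $qm$ estimates their common activity.
By the standard sub-Gaussian tail bound, the error of this estimate exceeds $1/8$ with probability at most $2e^{-m/c}$.

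Let $u\le1$, and suppose that a readout $V$ satisfies $|\relu(u)-V|\le\rho$.
Use two bundles to estimate
\[
\alpha=\clip\big((u-V)/\rho\big),\qquad \alpha'=\clip(-V/\rho).
\]
Because $\clip$ is monotone and $|\alpha-\alpha'|\le2$,
\begin{equation}
\frac{\relu(u)-V}{\rho}=\max(\alpha,\alpha')=\alpha'+1+\clip(\alpha-\alpha'-1).
\end{equation}
A third bundle evaluates the last term from the two estimates.
If all three bundles are accurate to $1/8$, the right-hand side is obtained with error at most $\frac18+\frac28+\frac18=\frac12$.
Adding $\rho$ times this estimate to $V$ gives a readout with error at most $\rho/2$.

Start from $V=0$ and $\rho=1$, run $b$ rounds, and take $m=O(\log(b/\epsilon))$.
A union bound over the $3b$ bundles proves the upper bound for saturating neurons.
The lower bound is proved in Appendix~\ref{app:saturating}.

Each round here gains a full bit, whereas averaging gains half a bit when the population is doubled.
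The reason is that later neurons observe the noise of earlier ones and subtract it.

\section{Fault-tolerance at capacity}
\label{sec:capacity}

To reach rate $C$, each round must shrink to a single neuron.
We analyze the underlying linear recursion in Sec.~\ref{sec:feedback}, realize it with neurons in Sec.~\ref{sec:neuron}, and count resources in Sec.~\ref{sec:count}.
In this section $u\in\R$ is arbitrary and $f:\R\to[-1,1]$ is $1$-Lipschitz.

\subsection{Overview of feedback coding}
\label{sec:feedback}

In the scheme of Refs.~\cite{elias56,sk}, the sender transmits the rescaled error $z$ of the receiver.
The receiver corrects its estimate by a multiple $a$ of what arrives, and the remaining error is magnified by a factor $\beta$.
We take
\[
a=\frac{q}{q+\sigma^2},\qquad \beta=2^C,\qquad \lambda=\beta\|1-aB\|_2 .
\]
Since $\E(1-aB)^2+a^2\sigma^2=1-aq=\beta^{-2}$, we have
\begin{equation}
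\label{eq:balance}
\lambda^2+\beta^2a^2\sigma^2=1,\qquad\text{and hence}\qquad\lambda<1 .
\end{equation}
We need a version of the usual analysis that tolerates a small offset $e$.

\begin{quote}
\textbf{Feedback Lemma.}
Let $|z_0|\le1$, let $e$ be a constant with $|e|\le1$, and suppose that
\[
|z_j|\le\beta\,\big|z_{j-1}-a\big(B_j(z_{j-1}+e)+\xi_j\big)\big|,
\]
with $(B_j,\xi_j)$ independent of $z_{j-1}$.
Then, for all $j$ and all $T\ge1$,
\[
\|z_j\|_2\le1+c|e|,\qquad \Pr[|z_j|>T]\le\varphi(T).
\]
Here $\varphi(T)=cT^{-s}$ for a constant $s>2$.
If $p=0$, one may take $\varphi(T)=ce^{-T^2/c}$.
\end{quote}

To prove this, put $m_j=\|z_j\|_2$.
The triangle inequality and Eq.~\eqref{eq:balance} give
\[
m_j\le\sqrt{\lambda^2m_{j-1}^2+1-\lambda^2}+\beta a|e| .
\]
The square root is an increasing, $\lambda$-Lipschitz function of $m_{j-1}$ that fixes $1$.
By induction, $m_j\le1+\beta a|e|/(1-\lambda)$.

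For the tail, set $\lambda_s=\beta\|1-aB\|_s$.
Then
\[
\|z_j\|_s\le\lambda_s\|z_{j-1}\|_s+\beta a(1+\|\xi\|_s).
\]
By continuity, $\lambda_s<1$ for some $s>2$.
For this $s$ the norms $\|z_j\|_s$ are bounded, and Markov's inequality applies.
If $p=0$, then $\lambda_s=\lambda$ for every $s$.
Hence $\|z_j\|_s\le c\sqrt s$ for all $s\ge2$, which gives the sub-Gaussian tail.

\subsection{Grid phases and the logical neuron}
\label{sec:neuron}

The logical neuron has two stages.
A short \emph{alignment} stage moves the input onto a fine lattice, and a long \emph{refinement} stage writes $f$ of the lattice point into a readout.

Let $\ph{h}\in[-\frac12,\frac12)$ be the phase of $h$, that is, $h$ minus the nearest integer.
Fix a lattice spacing $\Delta>0$.
Starting from $h_0=u/\Delta$, alignment uses $J$ neurons:
\begin{equation}
\label{eq:align}
x_j=\beta^{j-1}\ph{h_{j-1}},\qquad h_j=h_{j-1}-a\beta^{1-j}y_j .
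\end{equation}
Since $|\ph{h_j}|\le|\ph{h_{j-1}}-a\beta^{1-j}y_j|$, the variables $z_j=\beta^j\ph{h_j}$ satisfy the Feedback Lemma with $e=0$.
Write $h=h_J=k+\ph h$, with $k\in\Z$.
Each alignment neuron then has $\E x_j^2\le1$, and
\begin{equation}
\label{eq:aligned}
\|\ph h\|_2\le\beta^{-J},\qquad
\Pr\big[|\ph h|>T\beta^{-J}\big]\le\varphi(T),\qquad
\|k\Delta-u\|_2\le c\Delta .
\end{equation}
The last bound holds because $\|h_J-h_0\|_2\le\sum_ja\beta^{1-j}\sqrt{1+\sigma^2}\le c$.
The number of neurons does not depend on $\Delta$, so the lattice can be made as fine as we like.

Once $h$ is close to an integer, the space between integers can carry a second signal.
For $\gamma>0$ with $\gamma\Delta\le1/4$, consider the distorted lattice
\[
\Gamma_\gamma=\{\,n-\gamma f(n\Delta):n\in\Z\,\}.
\]
Its points increase with $n$, and consecutive gaps lie in $[\frac34,\frac54]$.
Let $\saw_\gamma(z)$ be $z$ minus the nearest point of $\Gamma_\gamma$, with ties broken upward.
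This is a sawtooth of slope one, and $|\saw_\gamma|\le5/8$.
For a ReLU clipped at $1$, with $1/\Delta$ an integer, its lattice has just two gap lengths.

For any readout $V$, the number $h-\gamma V$ differs from the point $k-\gamma f(k\Delta)$ of $\Gamma_\gamma$ by $\gamma(f(k\Delta)-V)+\ph h$.
Therefore
\begin{equation}
\label{eq:key}
\saw_\gamma(h-\gamma V)=\gamma\big(f(k\Delta)-V\big)+\ph h
\end{equation}
whenever the right-hand side is less than $3/8$ in absolute value.
A neuron that sees the single sum $h-\gamma V$ can thus compute the nonlinear error $f(k\Delta)-V$, up to a small offset.

Refinement applies this identity at successively finer scales.
Fix a window $T\ge3$, and set $\gamma_j=\beta^{j-1}/(4T)$ and $V_0=0$.
Use $M$ further neurons, which we again index by $j$:
\begin{equation}
\label{eq:refine}
x_j=4T\,\saw_{\gamma_j}(h-\gamma_jV_{j-1}),\qquad V_j=V_{j-1}+a\beta^{1-j}y_j .
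\end{equation}
The output of the logical neuron is the readout $V_M$.

\subsection{Size and power of the logical neuron}
\label{sec:count}

Set
\begin{equation}
\label{eq:params}
M=\left\lceil\frac{b+1+\log_2T}{C}\right\rceil,\qquad
J=\left\lceil\frac{\log_2(4T^2M)}{C}\right\rceil,
\end{equation}
and choose $T\ge3$ so that $M^2T^2\varphi(T)\le\epsilon/4$.
Because $s>2$, this is possible with $\log T=O(\log(b/\epsilon))$.
If $p=0$, it is possible with $T=O(\sqrt{\log(b/\epsilon)})$.
Next choose $\Delta$ so that
\[
\gamma_M\Delta\le1/4,\qquad \|k\Delta-u\|_2\le2^{-b-1}\sqrt{\epsilon/2}.
\]
By Eq.~\eqref{eq:aligned}, $1/\Delta=O(2^b\epsilon^{-1/2})$ is enough.

Condition on the alignment stage and put $e=4T\ph h$.
By Eqs.~\eqref{eq:aligned} and~\eqref{eq:params}, we have $|e|\le1/M$ except with probability $\varphi(T)$.
Suppose that this bound holds.
The rescaled error $z_j=\beta^j(f(k\Delta)-V_j)$ satisfies $|z_0|\le1$ and $z_j=\beta(z_{j-1}-ay_j)$.
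If $|z_{j-1}|\le T$, then $|z_{j-1}+e|/(4T)\le1/3$, and Eq.~\eqref{eq:key} gives
\[
x_j=z_{j-1}+e .
\]

Let $z'_j$ be the process that starts at $z_0$, is driven by the same noise, and always transmits $z'_{j-1}+e$.
It obeys the Feedback Lemma, and it agrees with $z_j$ up to and including its first exit from $[-T,T]$.
Let $F$ be the event that $|e|>1/M$ or that $z'$ exits by time $M$.
Then
\begin{equation}
\label{eq:F}
\Pr[F]\le(M+1)\varphi(T)\le\frac{\epsilon}{2MT^2}.
\end{equation}

Outside $F$ we have $|V_M-f(k\Delta)|\le T\beta^{-M}\le2^{-b-1}$.
By Chebyshev's inequality, $|f(k\Delta)-f(u)|\le2^{-b-1}$ except with probability $\epsilon/2$.
Hence
\begin{equation}
\label{eq:accuracy}
\Pr\big[|V_M-f(u)|>2^{-b}\big]\le\epsilon\qquad\text{for every }u\in\R .
\end{equation}

For the energy, recall that $x_j=z'_{j-1}+e$ outside $F$, while $|x_j|\le5T/2$ always.
Refinement therefore uses energy at most
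\[
M(1+c/M)^2+M(5T/2)^2\Pr[F]\le M+c .
\]
Adding a constant number of neurons with zero activity makes the logical neuron unit-power for every $u$.
Its size is
\begin{equation}
\label{eq:size}
J+M+O(1)=b/C+O(\log(bT)).
\end{equation}
The second term is $O(\log(b/\epsilon))$ in general, and $O(\log(b+\log_2(1/\epsilon)))$ when $p=0$.

We also record a mean-square bound for later use.
Equation~\eqref{eq:refine} gives $|V_M|\le cT+|Z|$, where $Z$ is a Gaussian of variance at most $c$.
By Cauchy--Schwarz and Eq.~\eqref{eq:F}, the event $F$ contributes at most $cT^2\Pr[F]+c\sqrt{\Pr[F]}\le c\sqrt\epsilon$ to $\E(V_M-f(k\Delta))^2$.
Thus $\E(V_M-f(u))^2\le c(4^{-b}+\sqrt\epsilon)$.
Taking $\epsilon=16^{-b}$ and increasing $b$ by a constant, we obtain
\begin{equation}
\label{eq:mse}
\|V_M-f(u)\|_2\le2^{-b}\quad\text{with $O(b)$ neurons and energy $O(b)$.}
\end{equation}

\section{Reliable networks from the logical neuron}
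\label{sec:networks}

We now compose logical neurons (Sec.~\ref{sec:compose}), explain why their rate is optimal (Sec.~\ref{sec:optimal}), and remove the dependence of the energy on $N$ and $\epsilon$ (Sec.~\ref{sec:energy}).

\subsection{Reliability of arbitrary networks}
\label{sec:compose}

Replace the ideal neurons, in order, by logical neurons with failure probability $\epsilon/N$.
The $i$th receives $u=\ell_i+\sum_{j<i}w_{ij}V_j$, where $V_j$ now denotes the output of the $j$th logical neuron.
This input is a readout, so the ideal weights are absorbed into the synapses and cost no neurons.

Conditioned on all earlier neurons, $u$ is a fixed real number.
The accuracy and energy bounds of Sec.~\ref{sec:count} hold for every such number, including values produced by an earlier failure.
The whole network therefore has unit power, and a union bound gives Eq.~\eqref{eq:evaluate}.
Together with Eq.~\eqref{eq:size}, this proves part (i) of the Neural Capacity Theorem.

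\subsection{Optimality of the rate}
\label{sec:optimal}

Equation~\eqref{eq:C} has a simple interpretation.
At unit power an output has second moment $q+\sigma^2$.
Of this, $pq+\sigma^2$ is fresh randomness that no choice of activity controls.
A linear readout should therefore gain at most the ratio of these two numbers, in squared precision, from each neuron.

Appendix~\ref{app:converse} turns this interpretation into a proof of part (ii).
The difficulty is that the error has no bounded moments, and that rare large activities may dominate the energy.
We work with an exact identity for each realization of the noise and handle large activities by a union bound over their rounded values.

For $p=0$, $C=\frac12\log_2(1+\sigma^{-2})$ is the Shannon capacity of the channel~\eqref{eq:channel} at unit power.
For $p>0$ it is strictly smaller.
To see this, let $x$ be standard Gaussian.
Then $x-ay$ has variance $\beta^{-2}$, and it is a mixture of two centered Gaussians with different variances, so it is not Gaussian.
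Writing $H$ for differential entropy in bits, we find
\[
I(x;y)=H(x)-H(x-ay\mid y)\ge H(x)-H(x-ay)>\log_2\beta=C .
\]
Moreover, $C\to\frac12\log_2(1/p)$ as $\sigma\to0$, while the Shannon capacity diverges.
With linear readout, Gaussian noise alone thus costs nothing beyond the Shannon limit, whereas neuron failures impose a further loss.

\subsection{Reliability at constant energy}
\label{sec:energy}

To lower the failure probability without raising the energy, we append \emph{guard neurons}, which fire only when a readout is outside its tolerance.
A guard acts on a readout $V$ through a correction $R(V)$ that a single neuron can evaluate.
We use two types of correction:
\begin{enumerate}
\item[(a)] $R(V)=-\ph V$. Here we put $\dist(V)=|\ph V|$.
\item[(b)] $|R|\le7$ everywhere, and $R(V)=v^*-V$ for $|V|\le2$, where $|v^*|\le1.1$. Here we put $\dist(V)=|V-v^*|$.
\end{enumerate}
Fix a tolerance $0<\theta\le1/10$ and a large constant $\kappa$.
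Set $\rho_\ell=\theta\ell/(\ell+1)$ and $A_\ell=\kappa\ell^3/\theta^2$.
Round $\ell$ consists of a reset neuron followed by a correcting neuron, with activities
\begin{equation}
\label{eq:guards}
x=-A_\ell V\,\ind{|V|>3/2},\qquad
x=A_\ell R(V)\,\ind{|R(V)|>(\rho_\ell+\rho_{\ell+1})/2}.
\end{equation}
After each neuron, $V$ is replaced by $V+y/A_\ell$.
For type (a), the reset neuron is omitted.
Appendix~\ref{app:guards} proves the following.

\begin{quote}
\textbf{Guard Lemma.}
Suppose that $\|\dist(V)\|_2\le\theta^3$ initially.
Then $L$ rounds use energy $O(1)$, uniformly in $L$ and $\theta$, and leave $\dist(V)\le\theta$ except with probability $ce^{-L/c}$.
If, for type (b), we know only that $|R|\le7$ and that $\|V\|_2\le2$ initially, then the energy is $O(L^9\theta^{-4})$.
\end{quote}

Take $\theta=2^{-b-3}$, choose $L=O(\log(1/\epsilon))$ with $ce^{-L/c}\le\epsilon/2$, and put $\epsilon'=\epsilon\theta^4/(2L^9)$.
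The guarded logical neuron has three parts.

First, Eq.~\eqref{eq:mse} provides a readout $V$ with $\|V-f(u)\|_2\le\theta^3/2$.
This takes $O(b)$ neurons and energy $O(b)$.

Second, we align $u$ again, using separate neurons.
Let $\theta'=\theta^3/40$.
With $O(b)$ neurons of the form~\eqref{eq:align}, we obtain $\|\ph h\|_2\le\theta'^3$.
We guard $h$ with $L'=O(\log(1/\epsilon'))$ rounds of type (a) at tolerance $\theta'$, and write the result as $h=k+\ph h$.
Each round moves $h$ by at most $1/2$ plus its noise term, so $\|k\Delta-u\|_2\le(c+L')\Delta$.
For sufficiently small $\Delta\le1$, the event
\[
G=\big\{\,|\ph h|\le\theta^3/40,\ \ |k\Delta-u|\le\theta^3/4\,\big\}
\]
therefore has probability at least $1-\epsilon'$.

Third, we guard $V$ with $L$ rounds of type (b), using
\[
R(V)=10\,\saw_{1/10}(h-V/10).
\]
This function is always bounded by $7$.
Condition on $h$, which is independent of the initial $V$.
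On $G$, Eq.~\eqref{eq:key} shows that $R$ is of type (b) with $v^*=f(k\Delta)+10\ph h$, and $|v^*-f(u)|\le\theta^3/2$.
The Guard Lemma then gives energy $O(1)$, and final error at most $\theta+\theta^3/2\le2^{-b}$ except with probability $\epsilon/2$.
The complement of $G$ contributes energy $O(\epsilon'L^9\theta^{-4})=O(1)$.

Altogether the guarded neuron fails with probability at most $\epsilon$, has size $O(b+\log(1/\epsilon))$, and uses energy $O(b)$ for every $u\in\R$.
Composing as in Sec.~\ref{sec:compose} proves the general statement of Constant-Energy Fault-Tolerance.

For Boolean circuits, take $f(u)=\max(0,\min(1,u))$.
If $V$ and $V'$ lie within $1/8$ of two bits, then $f(5-3V-3V')$ is exactly the \textsc{nand} of those bits.
Evaluating each gate to $b=3$ bits therefore keeps every readout within $1/8$ of its correct value.
This proves the Boolean statement.

The order $O(b)$ for the energy $E$ of one logical ReLU is optimal.
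Draw the input as in Appendix~\ref{app:setup}, with $N=1$.
If all activities were zero, the success probability would be at most $4\cdot2^{-b}$.
By the chain rule, the relative entropy of the true law of the input and outputs with respect to this silent law is at most $E/(2\sigma^2)$.
Data processing then gives $E/(2\sigma^2)\ge[(1-\epsilon)(b-2)-1]\ln2$.

\section{Concluding remarks}
\label{sec:conclusion}

We have shown that, with exact synapses, unrestricted fan-in and linear readout, a power-limited noisy neuron has a capacity for computation.
In the limit of high precision it contributes $C$ bits to the evaluation of any ideal network, and in the worst case it cannot contribute more.
Precision and reliability draw on different resources: precision costs energy, while added reliability needs only neurons that rarely fire.
Periodic tuning, which Ref.~\cite{zlokapa} uses to separate codewords, here lets one weighted sum carry both an input and an error signal.

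These conclusions depend on the model.
All targets of a neuron must see the same noise, and linear feedback schemes are known to be fragile when the feedback is itself noisy~\cite{klw}.
The construction at capacity also multiplies the depth by the size of a logical neuron.
It uses exact weights as large as $O(2^b\sqrt{N/\epsilon})$ times $\max(1,|w|)$, where $w$ ranges over the ideal weights.
We make no claim about independent synaptic failures, or about whether cortical circuits work in this way.

Two questions remain within the model.
The converse uses a network with $N$ outputs, and networks with few outputs may be cheaper if only those outputs are required.
Likewise, the lower bound for saturating neurons concerns one output.
It would be interesting to determine their rate when many logical neurons share a population.

\begin{thebibliography}{99}
\bibitem{vonneumann} J.~von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in \emph{Automata Studies} (Princeton University Press, 1956), p.~43.
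\bibitem{pippenger} N.~Pippenger, On networks of noisy gates, in \emph{Proc.\ 26th FOCS} (1985), p.~30.
\bibitem{gacsgal} P.~G\'acs and A.~G\'al, Lower bounds for the complexity of reliable Boolean circuits with noisy gates, IEEE Trans.\ Inf.\ Theory \textbf{40}, 579 (1994).
\bibitem{elias58} P.~Elias, Computation in the presence of noise, IBM J.\ Res.\ Dev.\ \textbf{2}, 346 (1958).
\bibitem{winograd} S.~Winograd and J.~D.~Cowan, \emph{Reliable Computation in the Presence of Noise} (MIT Press, 1963).
\bibitem{zlokapa} A.~Zlokapa, A.~K.~Tan, J.~M.~Martyn, I.~R.~Fiete, M.~Tegmark, and I.~L.~Chuang, Fault-tolerant neural networks from biological error correction codes, arXiv:2202.12887.
\bibitem{sreenivasan} S.~Sreenivasan and I.~Fiete, Grid cells generate an analog error-correcting code for singularly precise neural computation, Nat.\ Neurosci.\ \textbf{14}, 1330 (2011).
\bibitem{spielman} D.~A.~Spielman, Highly fault-tolerant parallel computation, in \emph{Proc.\ 37th FOCS} (1996), p.~154.
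\bibitem{elias56} P.~Elias, Channel capacity without coding, MIT Research Laboratory of Electronics, Quarterly Progress Report (October 1956).
\bibitem{sk} J.~P.~M.~Schalkwijk and T.~Kailath, A coding scheme for additive noise channels with feedback I: No bandwidth constraint, IEEE Trans.\ Inf.\ Theory \textbf{12}, 172 (1966).
\bibitem{benyishai} A.~Ben-Yishai and O.~Shayevitz, Interactive schemes for the AWGN channel with noisy feedback, IEEE Trans.\ Inf.\ Theory \textbf{63}, 2409 (2017).
\bibitem{kramer} A.~J.~Kramer, Improving communication reliability by use of an intermittent feedback channel, IEEE Trans.\ Inf.\ Theory \textbf{15}, 52 (1969).
\bibitem{gallager} R.~G.~Gallager and B.~Nakibo\u{g}lu, Variations on a theme by Schalkwijk and Kailath, IEEE Trans.\ Inf.\ Theory \textbf{56}, 6 (2010).
\bibitem{ppv} Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, Minimum energy to send $k$ bits through the Gaussian channel with and without feedback, IEEE Trans.\ Inf.\ Theory \textbf{57}, 4880 (2011).
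\bibitem{boerlin} M.~Boerlin, C.~K.~Machens, and S.~Den\`eve, Predictive coding of dynamical variables in balanced spiking networks, PLoS Comput.\ Biol.\ \textbf{9}, e1003258 (2013).
\bibitem{xiao} N.~Xiao and L.~Xie, Analysis and design of discrete-time networked systems over fading channels, in \emph{Proc.\ 30th Chinese Control Conference} (2011), p.~6562.
\bibitem{xu} L.~Xu, L.~Xie, and N.~Xiao, Mean square capacity of power constrained fading channels with causal encoders and decoders, arXiv:1509.04784.
\bibitem{ranade} G.~Ranade and A.~Sahai, Control capacity, arXiv:1701.04187.
\bibitem{chatterjee} A.~Chatterjee and L.~R.~Varshney, Energy-reliability limits in nanoscale feedforward neural networks and formulas, arXiv:1607.03572.
\bibitem{norton} C.~C.~Norton, Universal construction and exact self-reproduction in ternary McCulloch--Pitts networks, arXiv:2610.12251.
\bibitem{mccourt} T.~McCourt, I.~R.~Fiete, and I.~L.~Chuang, Fault-tolerant foundation models, arXiv:2610.10311.
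\bibitem{klw} Y.-H.~Kim, A.~Lapidoth, and T.~Weissman, The Gaussian channel with noisy feedback, in \emph{Proc.\ IEEE ISIT} (2007), p.~1416.
\end{thebibliography}

\appendix

\section{Lower bound for saturating neurons}
\label{app:saturating}

Suppose that $K$ neurons with $|x_t|\le1$ evaluate $\relu(u)$ on $[-1,1]$ to accuracy $\delta=2^{-b}$, where $b\ge4$ and $\epsilon\le1/8$.
Write the readout as $a_0+a_1u+\sum_td_ty_t$, and put $v(u)=\relu(u)-a_0-a_1u$.
Since $v(1)+v(-1)-2v(0)=1$, we can fix an input with $|v|\ge1/4$.
Define
\[
r_t=v-\sum_{s\le t}d_sy_s,\qquad U_t=\delta+\sum_{s>t}|d_s| .
\]

Call a run \emph{lost} if $|r_t|>U_t$ for some $0\le t\le K$.
After the first such time, the remaining activities can move the readout by at most $U_t-\delta$.
The remaining Gaussian contribution is symmetric and independent of the past.
A lost run therefore fails with conditional probability at least $1/2$, and so
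\[
\Pr[\text{lost}]\le2\epsilon\le1/4 .
\]

In particular, $U_0\ge1/4$.
Also, if $d_t\ne0$, then
\[
\frac34\le\Pr[|r_t|\le U_t]\le\frac{2U_t}{\sqrt{2\pi}\,\sigma|d_t|}.
\]
Hence $U_{t-1}\le(1+2/\sigma)U_t$ for every $t$.
Divide the neurons into consecutive epochs, ending each one as soon as $U$ has fallen to at most half its value at the start of that epoch.
In total $U$ falls by a factor of at least $2^{b-2}$, and in one epoch it falls by a factor of at most $2+4/\sigma$.
There are thus $m\ge\max(1,b/c)$ complete epochs.

Consider a complete epoch of $k$ neurons that starts at level $U$.
Its coefficients satisfy $U/2\le\sum|d_t|\le U$, so its Gaussian contribution $\sum d_t\xi_t$ has standard deviation at least $\sigma U/(2\sqrt k)$.
This contribution exceeds $3U$ in absolute value with probability at least $e^{-ck}$.
When it does, the run is lost at the start or at the end of the epoch.

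These events are independent across epochs, so their probabilities sum to at most $-\ln(1-2\epsilon)\le3\epsilon$.
By convexity, $me^{-cK/m}\le3\epsilon$.
We conclude that
\[
K\ge\frac mc\ln\frac{m}{3\epsilon}=\Omega\big(b\log(b/\epsilon)\big).
\]

\section{Detailed proof of the converse}
\label{app:converse}

We prove part (ii) of the Neural Capacity Theorem.
The argument allows $x_t$ to be an arbitrary function of the inputs and the earlier outputs.

\subsection{Choice of input distribution}
\label{app:setup}

Suppose that a unit-power network with fewer than $Nb/(C+\gamma)$ neurons evaluates the ReLU layer.
Add silent neurons until $K=\lfloor Nb/(C+\gamma)\rfloor$.
Then $K\to\infty$ and $N/K\to0$ as $b\to\infty$, uniformly in $N$.
Put $\delta=2^{-b}$, and write the vector of readouts as
\[
a_0+Wu+\sum_td_ty_t,\qquad a_0,d_t\in\R^N,\quad W\in\R^{N\times N}.
\]

For diagonal $D$, the polynomial $\det(D-W)$ is multilinear in the entries of $D$, and the product of all the entries has coefficient one.
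Its alternating sum over the $2^N$ diagonal zero--one matrices is therefore one.
Choose such a matrix with $|\det(D-W)|\ge2^{-N}$.

Draw $u_i$ uniformly from $[0,1]$ if $D_{ii}=1$, and uniformly from $[-1,0]$ otherwise, independently for each $i$.
Then $\relu(u)=Du$, and the vector $v=(D-W)u-a_0$ has density at most $2^N$.
With probability at least $1-\epsilon_0$,
\begin{equation}
\label{eq:success}
\Big|v-\sum_td_ty_t\Big|^2\le N\delta^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm.
Expectations now include the draw of $u$, and $\sum_t\E x_t^2\le K$.

\subsection{An inequality for one neuron}

Fix $0<\eta<1$.
For $A\ge1$, define
\[
\theta=\frac{\eta}{4+2A^4/\sigma^4}\le\frac14,\qquad
\omega=\frac{\eta}{2+A^2/\sigma^2},\qquad
\tilde x=x\,\ind{|x|\le A}.
\]
For $s>0$, put $S=\max(s+2\theta\sigma^2,\sigma^2/2)$.
We claim that, for all real $x$ and $m$,
\begin{equation}
\label{eq:onestep}
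\E\exp\Big(-\theta\Big[\ln s+\frac{(Bx+\xi-m)^2}{s}\Big]\Big)
\le\exp\Big(-\theta\Big[\ln S+\frac{\sigma^2+pq\tilde x^2}{S}-\eta\Big]\Big).
\end{equation}

Let $s'=s+2\theta\sigma^2$ and $Z=(Bx-m)^2$.
Integrating over $\xi$ shows that the left-hand side equals
\[
s'^{-\theta}\,(s/s')^{1/2-\theta}\,\E e^{-\theta Z/s'}
\le\exp\Big(-\theta\Big[\ln s'+\frac{(1-2\theta)\sigma^2}{s'}\Big]\Big)\,\E e^{-\theta Z/s'} .
\]
Both factors on the right are nondecreasing in $s'$ on $(0,\sigma^2/2]$, so we may replace $s'$ by $S$.
The first factor is then at most $\exp(-\theta[\ln S+\sigma^2/S]+4\theta^2)$.

If $|x|>A$, bound the second factor by one.
Otherwise, moving $m$ to the nearest point between $0$ and $x$ can only increase that factor.
We then have $0\le Z\le A^2$ and $\E Z\ge pqx^2$.
Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain
\[
\E e^{-\theta Z/S}\le\exp\big(-\theta pqx^2/S+2\theta^2A^4/\sigma^4\big).
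\]
The two error terms sum to $\theta\eta$, which proves Eq.~\eqref{eq:onestep}.

\subsection{Separating the large activities}

For $A'>A$, let $\mathcal G$ be the set of $g\in\Z^K$ such that $|g|^2\le16K/\omega$ and every nonzero entry has absolute value at least $A'/2$.
For any $\zeta>0$,
\[
|\mathcal G|\le e^{16\zeta K/\omega}\Big(1+\sum_{j\in\Z,\ |j|\ge A'/2}e^{-\zeta j^2}\Big)^K .
\]
Take $\zeta=\theta\eta\omega/64$.
Then choose $A'=A'(A)>\max(A,\eta^{-1/2})$, independently of $K$, so large that
\begin{equation}
\label{eq:G}
|\mathcal G|\le e^{\theta\eta K/2}.
\end{equation}

Starting at $A=1$ and iterating $A\mapsto A'(A)$ produces $\lceil1/\eta\rceil$ disjoint intervals $(A,A']$.
At least one of them satisfies
\[
\sum_t\E\big[x_t^2\,\ind{A<|x_t|\le A'}\big]\le\eta K .
\]
Fix that interval and its values of $\theta$ and $\omega$.
They belong to a finite list that depends only on $\eta$, $\sigma$ and $p$.
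We may therefore choose $\epsilon_0$ and $b_0$ in advance so that
\begin{equation}
\label{eq:choices}
\epsilon_0\le\omega/4,\qquad 2e^{-\theta\eta K/2}\le\omega/4,\qquad 5N\le\eta K .
\end{equation}

Let $\hat g_t$ be the integer nearest to $B_tx_t$ if $|x_t|>A'$, and let $\hat g_t=0$ otherwise.
Its nonzero values have size at least $A'/2$, and $|\hat g_t|\le2|x_t|$.
Markov's inequality gives $\Pr[\hat g\notin\mathcal G]\le\omega/4$.

Write
\[
\hat w_t:=y_t-\hat g_t=B_t\tilde x_t+e_t+\xi_t .
\]
Then $e_t\tilde x_t=0$, and $\sum_t\E e_t^2\le\eta K+K/(4A'^2)\le2\eta K$.
Define the deterministic numbers
\begin{equation}
\label{eq:tau}
P_t=\E\tilde x_t^2,\qquad \tau_t=\E\hat w_t^2=qP_t+\sigma^2+\E e_t^2 ,
\end{equation}
and note that $\sum_tP_t\le K$.

\subsection{An identity for linear readouts}

For $r\in\R^N$ and $w\in\R^K$, consider the quadratic form
\[
\Phi(r,w)=\delta^{-2}\Big|r-\sum_td_tw_t\Big|^2+\sum_t\frac{w_t^2}{\tau_t}.
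\]
Its minimum over $w$ is $r^{\mathsf T}\Sigma^{-1}r$, where $\Sigma=\delta^2I+\sum_t\tau_td_td_t^{\mathsf T}$.
Completing the square in $w_K,w_{K-1},\dots,w_1$, in that order, gives
\[
\Phi(r,w)=r^{\mathsf T}\Sigma^{-1}r+\sum_t\frac{(w_t-m_t)^2}{s_t}.
\]
Here the $s_t>0$ are constants, and $m_t$ is a linear function of $r,w_1,\dots,w_{t-1}$.
The part of $\Phi$ quadratic in $w$ has determinant $\prod_ts_t^{-1}$.
By Sylvester's determinant identity, this equals $\delta^{-2N}\det\Sigma/\prod_t\tau_t$.

For $g\in\mathcal G$, substitute $r=v-\sum_td_tg_t$ and $w=y-g$, and define
\[
X_g=\ln\det\Sigma+r^{\mathsf T}\Sigma^{-1}r,\qquad
Y_g=\sum_t\Big[\ln s_t+\frac{(w_t-m_t)^2}{s_t}\Big].
\]
We have $r-\sum_td_tw_t=v-\sum_td_ty_t$.
On the event~\eqref{eq:success}, it follows that for every $g\in\mathcal G$,
\begin{equation}
\label{eq:identity}
2N\ln(1/\delta)+X_g+Y_g=\Phi+\sum_t\ln\tau_t
\le N+\sum_t\Big[\ln\tau_t+\frac{(y_t-g_t)^2}{\tau_t}\Big].
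\end{equation}

\subsection{Bounding the rate}

Fix a deterministic $g\in\mathcal G$.
Since $r$ has density at most $2^N$,
\[
\E e^{-X_g/2}\le2^N(2\pi)^{N/2}\le e^{2N}.
\]
Hence $X_g\ge-4N-2\eta K$ except with probability $e^{-\eta K}$.

For this fixed $g$, both $x_t$ and $m_t+g_t$ are functions of $u,y_1,\dots,y_{t-1}$.
We may thus apply Eq.~\eqref{eq:onestep} conditionally at each step.
With
\[
S_t=\max(s_t+2\theta\sigma^2,\sigma^2/2),\qquad
Y^*=\sum_t\Big[\ln S_t+\frac{\sigma^2+pq\tilde x_t^2}{S_t}\Big],
\]
this gives $\E e^{-\theta(Y_g-Y^*+\eta K)}\le1$.
Hence $Y_g\ge Y^*-2\eta K$ except with probability $e^{-\theta\eta K}$.

By Eqs.~\eqref{eq:G} and~\eqref{eq:choices}, both lower bounds hold simultaneously for all $g\in\mathcal G$, except with probability $\omega/4$.
We may then substitute the random vector $\hat g$ into Eq.~\eqref{eq:identity}.
With probability at least $1-3\omega/4$,
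\begin{equation}
\label{eq:Psi}
2N\ln(1/\delta)\le5\eta K+\Psi,\qquad
\Psi:=\sum_t\Big[\ln\tau_t+\frac{\hat w_t^2}{\tau_t}\Big]-Y^* .
\end{equation}

The $\tau_t$ and $S_t$ are deterministic, so
\[
\Psi-\E\Psi=\sum_t\Big[\frac{\hat w_t^2}{\tau_t}-1-\frac{pq(\tilde x_t^2-P_t)}{S_t}\Big]\ge-(1+A^2/\sigma^2)K .
\]
Apply Markov's inequality to the nonnegative variable $\Psi-\E\Psi+(1+A^2/\sigma^2)K$.
It shows that $\Psi<\E\Psi+\eta K$ with probability at least $\omega$.
This event must intersect the event~\eqref{eq:Psi}, and therefore
\begin{equation}
\label{eq:almost}
2N\ln(1/\delta)\le6\eta K+\E\Psi .
\end{equation}

It remains to bound $\E\Psi$.
Put $\nu_t=\sigma^2+pqP_t$.
Using $\ln S+\nu/S\ge\ln\nu+1$ and Eq.~\eqref{eq:tau}, we find
\[
\E\Psi\le\sum_t\ln\frac{\tau_t}{\nu_t}\le\sum_t\psi(P_t)+\frac{2\eta K}{\sigma^2},\qquad
\psi(P):=\ln\frac{qP+\sigma^2}{pqP+\sigma^2}.
\]
The function $\psi$ is increasing and concave, because $q/(qP+\sigma^2)\ge pq/(pqP+\sigma^2)$.
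Thus $\sum_t\psi(P_t)\le K\psi(1)=2KC\ln2$.
Equation~\eqref{eq:almost} becomes
\[
Nb\le K\Big[C+\frac{(3+\sigma^{-2})\,\eta}{\ln2}\Big].
\]
Choose $\eta$ at the outset so that the last term in the bracket is less than $\gamma$.
This contradicts $K\le Nb/(C+\gamma)$ and completes the proof.

\section{Detailed analysis of the guard neurons}
\label{app:guards}

We prove the Guard Lemma.
Call the readout \emph{good} at the start of round $\ell$ if $\dist(V)\le\rho_\ell$.
Call a round \emph{intact} if all of its neurons have $B=1$.
Call it \emph{quiet} if each of its noise terms satisfies
\[
|\xi|/A_\ell\le(\rho_{\ell+1}-\rho_\ell)/2,
\]
and \emph{loud} otherwise.
Equation~\eqref{eq:guards} has two consequences.

First, a quiet round that starts good ends good, and none of its neurons fires.
For type (b), goodness gives $|V|\le1.2$, so the reset neuron is silent.
For both types, the correcting neuron then sees $|R(V)|=\dist(V)\le(\rho_\ell+\rho_{\ell+1})/2$ and is silent as well.
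Its noise leaves $\dist(V)\le\rho_{\ell+1}$.

Second, a quiet and intact round ends good from any starting point.
For type (b), the reset neuron leaves $|V|\le2$.
For both types, the correcting neuron therefore sees $|R(V)|=\dist(V)$.
It either cancels this distance, up to its own noise, or finds the distance to be at most $(\rho_\ell+\rho_{\ell+1})/2$.

Put $\mu=1-q^2/2\in(0,1)$.
A round fails to be intact with probability at most $\mu$.
Since $(\rho_{\ell+1}-\rho_\ell)/2\ge\theta/(12\ell^2)$, round $\ell$ is loud with probability at most
\[
4\exp\Big(-\frac{\kappa^2\ell^2}{288\sigma^2\theta^2}\Big)\le\theta^8\mu^\ell,
\]
provided that the constant $\kappa$ is large enough.

Let $D_0$ be the initial value of $\dist(V)$, and let $E_0=\{D_0>\theta/2\}$.
Chebyshev's inequality gives $\Pr[E_0]\le4\theta^4$.
Let $E_\ell$ be the event that no round before $\ell$ is intact.
Let $F_\ell$ be the event that some round $j\le\ell$ is loud and no round strictly between $j$ and $\ell$ is intact.
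Then
\[
\Pr[E_\ell]\le\mu^{\ell-1},\qquad \Pr[F_\ell]\le\ell\,\theta^8\mu^{\ell-1}.
\]
Outside $(E_0\cap E_\ell)\cup F_\ell$, the two consequences above show that round $\ell$ starts good and that none of its neurons fires.
Applying this to a notional round $L+1$ bounds the final failure probability by $(L+2)\mu^L\le ce^{-L/c}$.

For the energy, let $Z$ be the sum of $|\xi|/A_j$ over all guard neurons, where $j$ is the round of the neuron.
Then $\|Z\|_4\le c$.
For type (b), apart from noise, a reset never increases $|V|$ and a correction increases it by at most $7$.
For type (a), $|R|\le1/2$.
In both cases each neuron of round $\ell$ has
\[
|x|\le A_\ell(7\ell+D_0+Z).
\]
The variable $D_0$ is independent of $(Z,E_\ell,F_\ell)$, and $\E D_0^2\le\theta^6$.
Applying Cauchy--Schwarz to the terms that contain $Z^2$, we obtain
\[
\E\Big[(7\ell+D_0+Z)^2\,\ind{(E_0\cap E_\ell)\cup F_\ell}\Big]\le c\,\ell^3\theta^4\mu^{\ell/2}.
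\]
Since $A_\ell^2=\kappa^2\ell^6\theta^{-4}$, the total energy is at most $c\sum_\ell\ell^9\mu^{\ell/2}=O(1)$.

Finally, suppose only that $|R|\le7$ and that the initial readout $V_{\rm in}$ has $\|V_{\rm in}\|_2\le2$.
The bound $|x|\le A_\ell(7\ell+|V_{\rm in}|+Z)$ still holds.
Round $\ell$ then uses energy at most $c\ell^8\theta^{-4}$, and the total is $O(L^9\theta^{-4})$.

\end{document}
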